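# A short proof of the weak dynamic programming principle of Bouchard and Touzi

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the weak dynamic programming principle of Bouchard and Touzi, under their structural assumptions on the controlled system and their lower semicontinuity condition on the expected reward. The value function is written as a supremum over a single sequence of controls, and a given control is improved by trying these one at a time. The argument needs no ε-optimal controls, test functions or partition of the state space. It shows that, under the same hypotheses, the value function is Borel measurable and satisfies the classical dynamic programming principle.

**Key words.** Stochastic control, dynamic programming, lower semicontinuity.

**AMS subject classifications.** Primary 49L20; secondary 93E20, 60G40.

## 1. Introduction

Let $X^\nu_{t,x}$ be a process started from $x$ at time $t$ and steered by a control $\nu$ from a set $\mathcal U_t$. The Mayer problem with terminal reward $f$ is

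$$V(t,x):=\sup_{\nu\in\mathcal U_t}J(t,x;\nu),\qquad J(t,x;\nu):=\mathbb E\big[f(X^\nu_{t,x}(T))\big].$$

The dynamic programming principle (DPP) says that this optimization can be split at a stopping time $\theta$:

$$V(t,x)=\sup_{\nu\in\mathcal U_t}\mathbb E\big[V(\theta,X^\nu_{t,x}(\theta))\big].\tag{1.1}$$

To prove it, one must show that $V$ is measurable and find controls that perform well from the random point $(\theta,X^\nu_{t,x}(\theta))$. The usual tools are continuity of $V$, see Fleming and Soner [9], or measurable selection, see Bertsekas and Shreve [3] and El Karoui and Tan [8].

Bouchard and Touzi [5] found a substitute for (1.1) that needs neither tool and suffices for the theory of viscosity solutions. Suppose that Assumption A below holds, that $V$ is locally bounded and that each $J(\cdot;\nu)$ is lower semicontinuous. Their main result [5, Theorem 3.5] states that

$$\sup_{\nu}\mathbb E\big[\varphi(\theta,X^\nu_{t,x}(\theta))\big]\le V(t,x)\le\sup_{\nu}\mathbb E\big[V^*(\theta,X^\nu_{t,x}(\theta))\big]\tag{1.2}$$

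for every upper semicontinuous $\varphi\le V$, where $V^*$ is the upper semicontinuous envelope of $V$.

The work lies in the left inequality. The proof in [5] attaches an ε-optimal control to each point, and uses the semicontinuity of both $J$ and $\varphi$ to find a neighborhood, half-open in time, on which this control earns at least $\varphi-3\varepsilon$. It then extracts a countable subcover, makes it disjoint, pastes the controls of the first $n$ cells, and removes the two errors by sending $n\to\infty$ and $\varepsilon\to0$. The half-open topology has no countable base, so its Lindelöf property needs an argument of its own. This is given by Bouchard and Nutz [4], who extend the scheme to constrained problems, and by Rokhlin [11]. For the exit time problem of [11], $V$ is lower semicontinuous, and a further approximation by test functions leads to (1.1). All the proofs known to us in the generality of [5] follow this scheme.

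We show that, under the hypotheses of [5], it is easier to prove (1.1) directly. There are two observations.

* There are controls $\alpha^n\in\mathcal U_{s_n}$, $n\ge1$, such that $V(r,y)=\sup\{J(r,y;\alpha^n):s_n\ge r\}$ at every point. In particular, $V$ is Borel.
* If we switch to $\alpha^n$ at time $\theta$ exactly when this is allowed and profitable, the conditional expected reward becomes the maximum of its previous value and the reward of $\alpha^n$.

Switching for $n=1,2,\dots$ produces an increasing sequence, and one application of monotone convergence gives (1.1), hence (1.2). Each step compares only two controls, and there is no error term.

Both observations have antecedents. The first adapts the classical fact that a supremum of lower semicontinuous functions on a second countable space is the supremum of a countable subfamily. That fact does not apply as it stands, because $\mathcal U_t$ depends on $t$; see [5, Remark 3.7]. The second is the lattice property familiar from the theory of essential suprema and the martingale approach to control, see Neveu [10] and El Karoui [7]. Bayraktar and Sîrbu combine the same two ideas, [1, Proposition 4.1] and [2, Proposition 3.1], to build increasing sequences of stochastic subsolutions. They obtain the DPP afterwards, from a comparison theorem for the Hamilton–Jacobi–Bellman equation. The auxiliary stopping times $\theta_A$ and $\theta\wedge s$ used below are taken from [5]. What we add is the countable selection for time-dependent control sets, and its direct use in place of the covering construction.

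Section 2 describes the framework. Section 3 contains the main result and its proof, which relies on none of the works just cited. Section 4 applies the same argument to mixed control-stopping problems.

## 2. The stochastic control problem

We work in the framework of [5], of which we only need the part concerning deterministic initial data. Fix $T>0$ and a càdlàg $\mathbb R^d$-valued process $Z$ with independent increments on a probability space $(\Omega,\mathcal F,\mathbb P)$. Its completed natural filtration is $\mathbb F=(\mathcal F_s)_{s\le T}$, with $\mathcal F_0$ trivial and $\mathcal F_T=\mathcal F$. The filtration $\mathbb F^t=(\mathcal F^t_s)_{s\le T}$ records the increments after time $t$: the σ-field $\mathcal F^t_s$ is generated by the null sets and by $Z_r-Z_t$, $t\le r\le s\vee t$. We write $\mathcal T^t_{[t,s]}$ for the set of $\mathbb F^t$-stopping times with values in $[t,s]$, and $\mathbf S:=[0,T]\times\mathbb R^d$. Relations between random variables are understood almost surely.

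We are given a set $\mathcal U_o$ of $\mathbb F$-progressively measurable $\mathbb R^k$-valued controls. To each $(t,x)\in\mathbf S$ and $\nu\in\mathcal U_o$ corresponds a càdlàg, $\mathbb F$-progressively measurable, $\mathbb R^d$-valued state process $X^\nu_{t,x}$. Let $f:\mathbb R^d\to\mathbb R$ be Borel. We denote by $\mathcal U$ the set, assumed non-empty, of all $\nu\in\mathcal U_o$ such that $f(X^\nu_{t,x}(T))$ is integrable for every $(t,x)\in\mathbf S$. Its $\mathbb F^t$-progressively measurable elements form the set $\mathcal U_t$. The reward and value functions are

$$J(t,x;\nu):=\mathbb E\big[f(X^\nu_{t,x}(T))\big],\qquad V(t,x):=\sup_{\nu\in\mathcal U_t}J(t,x;\nu)\in[-\infty,\infty].$$

The concatenation of two controls at a stopping time $\theta$ is written

$$\nu\otimes_\theta\alpha:=\nu\mathbf 1_{[0,\theta]}+\alpha\mathbf 1_{(\theta,T]}.$$

**Remark 2.1.** Let $t\le s\le T$, $\theta\in\mathcal T^t_{[t,T]}$ and $A\in\mathcal F^t_\theta$. The following facts are immediate from the definitions.

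(i) $\mathcal U_s\subset\mathcal U_t$ and $\mathcal F^t_\theta\subset\mathcal F_\theta$, since $\mathcal F^s_r\subset\mathcal F^t_r\subset\mathcal F_r$ for all $r$.

(ii) $\theta_A:=\theta\mathbf 1_A+T\mathbf 1_{A^c}$ belongs to $\mathcal T^t_{[t,T]}$.

(iii) If $A\subset\{\theta\le s\}$, then $A\in\mathcal F^t_{\theta\wedge s}$, since $A\cap\{\theta\wedge s\le r\}=A\cap\{\theta\le r\}$ for all $r$.

## 3. Dynamic programming for stochastic control problems

The structural hypotheses are those of [5], with the same labels.

**Assumption A.** *The following hold whenever $(t,x)\in\mathbf S$ and $\nu\in\mathcal U_t$.*

**A1** (Independence). *$X^\nu_{t,x}$ is $\mathbb F^t$-progressively measurable.*

**A2** (Causality). *Let $\mu\in\mathcal U_t$, $\theta\in\mathcal T^t_{[t,T]}$ and $A\in\mathcal F^t_\theta$. If $\mu=\nu$ on $[t,\theta]$ and $\mu\mathbf 1_A=\nu\mathbf 1_A$ on $(\theta,T]$, then $X^\mu_{t,x}=X^\nu_{t,x}$ on $A$.*

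**A3** (Concatenation). *$\nu\otimes_\theta\alpha\in\mathcal U_t$ for all $\alpha\in\mathcal U_t$ and $\theta\in\mathcal T^t_{[t,T]}$.*

**A4** (Consistency).

**a.** *If $\theta\in\mathcal T^t_{[t,T]}$, then for almost every $\omega$ some $\nu_\omega\in\mathcal U_{\theta(\omega)}$ satisfies*

$$\mathbb E\big[f(X^\nu_{t,x}(T))\,\big|\,\mathcal F_\theta\big](\omega)\le J\big(\theta(\omega),X^\nu_{t,x}(\theta)(\omega);\nu_\omega\big).$$

**b.** *If $s\in[t,T]$, $\theta\in\mathcal T^t_{[t,s]}$ and $\alpha\in\mathcal U_s$, then*

$$\mathbb E\big[f(X^{\nu\otimes_\theta\alpha}_{t,x}(T))\,\big|\,\mathcal F_\theta\big]=J\big(\theta,X^\nu_{t,x}(\theta);\alpha\big).$$

Let $V^*:\mathbf S\to[-\infty,\infty]$ be the smallest upper semicontinuous majorant of $V$, and let $V_*$ be its largest lower semicontinuous minorant.

**Theorem 3.1.** *Suppose that Assumption A holds. Let $(t,x)\in\mathbf S$, and let $\theta^\nu\in\mathcal T^t_{[t,T]}$ be given for each $\nu\in\mathcal U_t$. Then*

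$$V(t,x)\le\sup_{\nu\in\mathcal U_t}\mathbb E\big[V^*(\theta^\nu,X^\nu_{t,x}(\theta^\nu))\big].\tag{3.1}$$

*If, in addition, $J(\cdot;\nu)$ is lower semicontinuous on $\mathbf S$ for every $\nu\in\mathcal U$, then $V$ is Borel and*

$$V(t,x)=\sup_{\nu\in\mathcal U_t}\mathbb E\big[V(\theta^\nu,X^\nu_{t,x}(\theta^\nu))\big].\tag{3.2}$$

*In both formulas the integrands have integrable negative parts.*

We first deduce the weak form of the principle.

**Corollary 3.2.** *Under all the hypotheses of Theorem 3.1, every Borel function $\varphi\le V$ satisfies*

$$V(t,x)\ge\sup_{\nu\in\mathcal U^\varphi_t}\mathbb E\big[\varphi(\theta^\nu,X^\nu_{t,x}(\theta^\nu))\big],\tag{3.3}$$

*where $\mathcal U^\varphi_t$ is the set of $\nu\in\mathcal U_t$ for which the positive or the negative part of the integrand is integrable. If $V(t,x)<\infty$, then $\mathcal U^\varphi_t=\mathcal U_t$.*

*Proof.* The integrand in (3.3) is at most the one in (3.2), and the latter is integrable when $V(t,x)<\infty$. ∎

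Semicontinuous functions are Borel. Hence (3.1) and (3.3) contain the whole of [5, Theorem 3.5], without its local boundedness assumption. For locally bounded $V$, the choice $\varphi=V_*$ gives [5, Corollary 3.6], without the requirement that the state be bounded up to $\theta^\nu$.

*Proof of Theorem 3.1.* For $\mu\in\mathcal U_t$, write $G^\mu:=f(X^\mu_{t,x}(T))$. Given $\nu\in\mathcal U_t$, we set $\theta:=\theta^\nu$ and $\xi:=(\theta,X^\nu_{t,x}(\theta))$. By A1, $\xi$ is $\mathcal F^t_\theta$-measurable.

**1.** *The upper bound.* As in [5], A4-a gives

$$\mathbb E[G^\nu\,|\,\mathcal F_\theta]\le V(\xi)\le V^*(\xi).\tag{3.4}$$

The left side is integrable with mean $J(t,x;\nu)$, and (3.1) follows. From now on we assume the lower semicontinuity of $J$.

**2.** *One sequence of controls suffices.* We claim that there are times $s_n\in[0,T]$ and controls $\alpha^n\in\mathcal U_{s_n}$ such that

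$$V=\sup_{n\ge1}J_n,\qquad\text{where}\quad J_n(r,y):=\begin{cases}J(r,y;\alpha^n)&\text{if }r\le s_n,\\-\infty&\text{if }r>s_n.\end{cases}\tag{3.5}$$

Each $J_n$ is Borel, so the claim implies that $V$ is Borel.

For $q\in\mathbb Q$ and $O$ in a countable base of the usual topology of $\mathbf S$, let

$$P(O,q):=\big\{(s,\alpha):\ s\in[0,T],\ \alpha\in\mathcal U_s,\ J(\cdot;\alpha)>q\text{ on }O\big\}.$$

From each non-empty $P(O,q)$, keep one pair with the largest time $s$ if there is one, and otherwise a sequence of pairs whose times increase to the supremum. List all the kept pairs as $(s_n,\alpha^n)_{n\ge1}$, allowing repetitions.

By Remark 2.1(i), $J_n\le V$. Conversely, suppose that $V(r,y)>q$ with $q$ rational. Then $J(r,y;\alpha)>q$ for some $\alpha\in\mathcal U_r$. By lower semicontinuity, $(r,\alpha)\in P(O,q)$ for some $O\ni(r,y)$. So there is a kept pair $(s_n,\alpha^n)\in P(O,q)$ with $s_n\ge r$, and $J_n(r,y)>q$. This proves (3.5).

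**3.** *Switching when it pays.* Starting from $\nu^0:=\nu$, we construct controls $\nu^n\in\mathcal U_t$, equal to $\nu$ on $[0,\theta]$, such that $Y_n:=\mathbb E[G^{\nu^n}|\mathcal F^t_\theta]$ satisfies

$$Y_n=Y_{n-1}\vee J_n(\xi),\qquad n\ge1.\tag{3.6}$$

If $s_n<t$, then $J_n(\xi)=-\infty$ and we take $\nu^n:=\nu^{n-1}$. Otherwise, set

$$A:=\{J_n(\xi)>Y_{n-1}\}\in\mathcal F^t_\theta,\qquad\nu^n:=\nu^{n-1}\otimes_{\theta_A}\alpha^n.$$

By A3 and Remark 2.1, $\nu^n\in\mathcal U_t$. This control agrees with $\nu^{n-1}$ up to time $\theta$, and at all times on $A^c$. Hence $Y_n=Y_{n-1}$ on $A^c$, by A2.

On $A$ we have $\theta\le s_n$. Put $\sigma:=\theta\wedge s_n$ and $\beta:=\nu\otimes_\sigma\alpha^n\in\mathcal U_t$. Then $\nu^n$ agrees with $\beta$ up to time $\sigma$, and at all times on $A$. Every $B\in\mathcal F^t_\theta$ with $B\subset A$ belongs to $\mathcal F^t_\sigma\subset\mathcal F_\sigma$, by Remark 2.1. Applying A2 and then A4-b at $\sigma$, which equals $\theta$ on $B$, we get

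$$\mathbb E\big[G^{\nu^n}\mathbf 1_B\big]=\mathbb E\big[G^{\beta}\mathbf 1_B\big]=\mathbb E\big[J(\xi;\alpha^n)\mathbf 1_B\big].$$

Thus $Y_n=J_n(\xi)$ on $A$, which proves (3.6).

**4.** *Conclusion.* By (3.5) and (3.6), $Y_n\uparrow Y_0\vee V(\xi)$. Since $Y_0$ is integrable, (3.4) and monotone convergence give

$$J(t,x;\nu)\le\mathbb E[V(\xi)]\le\lim_{n\to\infty}\mathbb E[Y_n]=\lim_{n\to\infty}J(t,x;\nu^n)\le V(t,x).$$

Taking the supremum over $\nu\in\mathcal U_t$ yields (3.2). ∎

**Remark 3.3.** (*One-sided semicontinuity*) It is observed in [5, Remark 3.9] that lower semicontinuity from the left in time suffices for the weak principle. It also suffices for the second part of Theorem 3.1. Assume only that

$$\liminf_{(r',y')\to(r,y),\ r'\le r}J(r',y';\alpha)\ge J(r,y;\alpha)\qquad\text{for all }(r,y)\in\mathbf S,\ \alpha\in\mathcal U_r.\tag{3.7}$$

In the definition of $P(O,q)$, require $J(\cdot;\alpha)>q$ only on $O\cap([0,s]\times\mathbb R^d)$. The proof of (3.5) is then unchanged.

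Each $J_n$ is still Borel. Indeed, by (3.7) and Remark 2.1(i), $\{J_n>q\}$ is a union of sets of the form $O\cap([0,r]\times\mathbb R^d)$, with $O$ in the countable base. For a fixed $O$, the union of these sets is $O\cap(I\times\mathbb R^d)$ for some interval $I$. Steps 3 and 4 do not use semicontinuity.

**Remark 3.4.** (*Checking the hypotheses*) As in [5], Assumption A has to be verified in each model, and our argument does not shorten that task. We refer to [5, Section 5] for controlled jump-diffusions and the resulting viscosity inequalities. Claisse, Talay and Tan [6] give a detailed treatment, for diffusions, of the conditioning property behind A4.

## 4. Dynamic programming for mixed control-stopping problems

Suppose now that the controller also chooses when to stop. Following [5, Section 4], assume that $|f|\le\bar f$ with $\bar f$ continuous. Let $\bar{\mathcal U}$ be the set of $\nu\in\mathcal U_o$ such that $\sup_{t\le s\le T}\bar f(X^\nu_{t,x}(s))$ is integrable for all $(t,x)\in\mathbf S$, and assume it is non-empty. Put $\bar{\mathcal U}_t:=\bar{\mathcal U}\cap\mathcal U_t$ and $\mathcal K_t:=\bar{\mathcal U}_t\times\mathcal T^t_{[t,T]}$, and define

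$$\bar J(t,x;\nu,\tau):=\mathbb E\big[f(X^\nu_{t,x}(\tau))\big],\qquad\bar V(t,x):=\sup_{(\nu,\tau)\in\mathcal K_t}\bar J(t,x;\nu,\tau).$$

The consistency assumption takes the following form.

**Assumption A4′.** *The following hold whenever $(t,x)\in\mathbf S$ and $(\nu,\tau)\in\mathcal K_t$.*

**a.** *If $\theta\in\mathcal T^t_{[t,T]}$, then for almost every $\omega\in\{\tau\ge\theta\}$ some $(\nu_\omega,\tau_\omega)\in\mathcal K_{\theta(\omega)}$ satisfies*

$$\mathbb E\big[f(X^\nu_{t,x}(\tau))\,\big|\,\mathcal F_\theta\big](\omega)\le\bar J\big(\theta(\omega),X^\nu_{t,x}(\theta)(\omega);\nu_\omega,\tau_\omega\big).$$

**b.** *If $s\in[t,T]$, $\theta\in\mathcal T^t_{[t,s]}$, $(\alpha,\rho)\in\mathcal K_s$ and $\bar\tau:=\tau\mathbf 1_{\{\tau<\theta\}}+\rho\mathbf 1_{\{\tau\ge\theta\}}$, then*

$$\mathbb E\big[f(X^{\nu\otimes_\theta\alpha}_{t,x}(\bar\tau))\,\big|\,\mathcal F_\theta\big]=\bar J\big(\theta,X^\nu_{t,x}(\theta);\alpha,\rho\big)\quad\text{on }\{\tau\ge\theta\}.$$

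**Theorem 4.1.** *Assume A1–A3 with $\bar{\mathcal U}_t$ in place of $\mathcal U_t$, and assume A4′. Suppose that the inequality in (3.7) holds for $\bar J(\cdot;\alpha,\rho)$, for all $(r,y)\in\mathbf S$ and $(\alpha,\rho)\in\mathcal K_r$. Then $\bar V$ is Borel. Moreover, for every $(t,x)\in\mathbf S$ and every family $\{\theta^\nu:\nu\in\bar{\mathcal U}_t\}\subset\mathcal T^t_{[t,T]}$,*

$$\bar V(t,x)=\sup_{(\nu,\tau)\in\mathcal K_t}\mathbb E\Big[\mathbf 1_{\{\tau<\theta^\nu\}}f(X^\nu_{t,x}(\tau))+\mathbf 1_{\{\tau\ge\theta^\nu\}}\bar V(\theta^\nu,X^\nu_{t,x}(\theta^\nu))\Big].\tag{4.1}$$

*Proof.* The sets $\mathcal K_s$ decrease with $s$. So Step 2 above, in the form given in Remark 3.3, provides times $s_n$ and pairs $(\alpha^n,\rho^n)\in\mathcal K_{s_n}$ with $\bar V=\sup_n\bar J_n$. Here $\bar J_n$ is the Borel function equal to $\bar J(\cdot;\alpha^n,\rho^n)$ on $[0,s_n]\times\mathbb R^d$ and to $-\infty$ elsewhere. In particular, $\bar V$ is Borel.

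Fix $(\nu,\tau)\in\mathcal K_t$, define $\theta$ and $\xi$ as before, and let $D:=\{\tau\ge\theta\}\in\mathcal F^t_\theta$. Denote the integrand in (4.1) by $\Phi$. By A4′-a, $\Phi^-$ is integrable and $\bar J(t,x;\nu,\tau)\le\mathbb E[\Phi]$. It remains to show that $\mathbb E[\Phi]\le\bar V(t,x)$.

Starting from $(\nu^0,\tau^0):=(\nu,\tau)$, we construct $(\nu^n,\tau^n)\in\mathcal K_t$ with $\nu^n=\nu$ on $[0,\theta]$ and $\tau^n\ge\theta$ on $D$. Write $G_n:=f(X^{\nu^n}_{t,x}(\tau^n))$ and $Y_n:=\mathbb E[G_n|\mathcal F^t_\theta]$. If $s_n<t$, keep the previous pair. Otherwise, set

$$A:=D\cap\{\bar J_n(\xi)>Y_{n-1}\},\qquad\nu^n:=\nu^{n-1}\otimes_{\theta_A}\alpha^n,\qquad\tau^n:=\rho^n\mathbf 1_A+\tau^{n-1}\mathbf 1_{A^c}.$$

On $A\in\mathcal F^t_\theta$ we have $\rho^n\ge s_n\ge\theta$ and $\tau^{n-1}\ge\theta$, so $\tau^n$ is an $\mathbb F^t$-stopping time. Together with A3, this shows that the new pair has the required properties.

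Let $\sigma:=\theta\wedge s_n$. By A2, $G_n=G_{n-1}$ on $A^c$ and $G_n=f(X^{\nu\otimes_\sigma\alpha^n}_{t,x}(\rho^n))$ on $A$. Since $A\subset\{\tau\ge\sigma\}$, the computation of Step 3, with A4′-b in place of A4-b, gives $Y_n=\bar J_n(\xi)$ on $A$. Therefore $G_n=G_0$ on $D^c$, while $Y_n=Y_{n-1}\vee\bar J_n(\xi)$ on $D$. By monotone convergence,

$$\mathbb E[\Phi]\le\mathbb E[G_0\mathbf 1_{D^c}]+\lim_{n\to\infty}\mathbb E[Y_n\mathbf 1_D]=\lim_{n\to\infty}\mathbb E[G_n]\le\bar V(t,x).\qquad∎$$
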